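# One Switch Suffices: The Minimax Simple Regret of Order-Robust Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In order-robust optimisation, a learner queries each of $n$ adversarially chosen functions once and must then recommend a maximiser of their average. We determine the minimax simple regret of this problem, up to logarithmic factors and an additive $1/n$, for every convex class of tasks on a finite domain and every finite feedback model. It is given by a one-shot testing modulus, which an adversary already attains by changing task only once. For Lipschitz concave functions in dimension $D$ the rate is $n^{-2/(D+4)}$, although both stochastic simple regret and per-round adversarial cumulative regret decay as $n^{-1/2}$.

## 1 Introduction

Most guarantees in derivative-free optimisation assume that all evaluations come from one function. This fails when a model is tuned on a stream of tasks, each available only once, and is judged at the end on all of them. A parameter that looks poor on the early tasks may become a contender later, when those tasks can no longer be queried.

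Gabillon et al. (2020) modelled this as *order-robust optimisation*: evaluate $f_t$ at one point in round $t$, then recommend a maximiser of $\frac1n\sum_t f_t$. They proved upper bounds under a local smoothness assumption, conjectured that their non-stochastic rate is optimal, and noted that the relation to cumulative regret was not understood. Matching bounds are known for multi-armed and linear bandits (Abbasi-Yadkori et al., 2018; Maynard-Zhang et al., 2026). In all these cases the non-stochastic rate is achieved by an allocation fixed in advance. The general question has remained open: given a class of tasks, how well can their average be optimised, and which orders make this hard?

We answer both parts. Our contributions are:

1. **A characterisation for every convex class.** We define a modulus $\omega$ that involves three tasks and one sampling distribution. With $N$ possible recommendations and $L=\lceil\log_2(N^2n)\rceil$, the minimax simple regret satisfies
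$$\tfrac14\,\omega(64n)-\tfrac1n\;\le\;R_n\;\le\;CL^{11}\left(\omega(n/L)+\tfrac1n\right).$$
The lower bound uses a single change of task. The upper bound holds against adaptive adversaries who may change task in every round.
2. **The rate for concave functions.** It is $\widetilde\Theta(n^{-2/(D+4)})$, and constant accuracy needs exponentially many evaluations in $D$. Hence no general reduction turns cumulative regret bounds into comparable non-stochastic simple regret bounds.
3. **Optimality of uniform exploration under local smoothness.** As a by-product, the non-stochastic exponent of Gabillon et al. cannot be improved, even for near-optimality dimension zero.

## 2 Problem Formulation and Analysis Tools

Let $\mathcal X$, $\mathcal A$ and $\mathcal Y$ be finite sets of recommendations, queries and answers, with $N=|\mathcal X|\ge2$. No bound depends on $|\mathcal A|$ or $|\mathcal Y|$. A *task* $f$ consists of rewards $f(x)\in[0,1]$ for $x\in\mathcal X$ and of answer distributions $Q_f(\cdot\mid a)$ for $a\in\mathcal A$. Tasks are averaged coordinatewise. The learner knows a nonempty convex set $\mathcal F$ of tasks.

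In round $t\in[n]$, the adversary chooses $f_t\in\mathcal F$ as a function of the history $\mathcal H_{t-1}=(a_s,y_s)_{s<t}$. The learner draws a query $a_t$ and observes $y_t\sim Q_{f_t}(\cdot\mid a_t)$. After $n\ge2$ rounds it recommends $x(n)$. We write
$$F=\frac1n\sum_{t=1}^nf_t,\qquad \operatorname{gap}_f(x)=\max f-f(x),\qquad r_n=\operatorname{gap}_F(x(n)).$$
We compare two kinds of adversary.

**Arbitrary orders.** $R_n$ is the infimum over learners of the supremum over all adversaries of $\mathbb E[r_n]$.

**Single-switch orders.** $R_n^{(1)}\le R_n$ is the same quantity with the adversary restricted to fixed sequences $f,\dots,f,h,\dots,h$.

Derivative-free optimisation is the case where $\mathcal A=\mathcal X$ and the answer is a function value. Comparisons and quantised gradients fit equally well.

A non-convex set of tasks, such as a set of noiselessly evaluated functions, is handled by its convex hull. Upper bounds transfer unchanged. For lower bounds, the adversary draws each task independently from the appropriate mixture, which by Hoeffding's maximal inequality costs at most an additive $\sqrt{2\log(2N)/n}$.

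Throughout, $L=\lceil\log_2(N^2n)\rceil$, and $C$ denotes absolute constants.

### 2.1 Mathematical Tools

#### 2.1.1 Conflicts & the Switching Modulus

Two tasks conflict when no recommendation suits both. We measure this by
$$\Delta(u,v)=\min_x\,[\operatorname{gap}_u(x)+\operatorname{gap}_v(x)]=\max u+\max v-2\max\tfrac{u+v}2 .$$
If $g$ or $f$ occupies a fraction $\alpha\in(0,1]$ of the horizon, the largest conflict that the remaining rounds can create is
$$\Delta_\alpha(g,f)=\sup_{h\in\mathcal F}\Delta\big(\alpha g+(1-\alpha)h,\ \alpha f+(1-\alpha)h\big)\le2\alpha .$$
The pair $(g,f)$ is **$\varepsilon$-harmless** if $\Delta_\alpha(g,f)\le\varepsilon$ for all $\alpha\in(0,1]$.

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, and $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. A *design* is a distribution $p$ on $\mathcal A$, and we set
$$\mathsf d_p(g,f)=\sum_ap(a)\,\mathrm{Hel}^2\big(Q_g(\cdot\mid a),Q_f(\cdot\mid a)\big).$$

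**Definition 1.** For $m>0$, the **switching modulus** of $\mathcal F$ is
$$\omega(m)=\sup_{\alpha\in(0,1],\ g\in\mathcal F}\ \inf_p\ \sup\big\{\Delta_\alpha(g,f):\ f\in\mathcal F,\ \alpha m\,\mathsf d_p(g,f)\le1\big\}.$$

In words, the learner is shown a reference task $g$ and chooses how to test it. The adversary picks a task $f$ that passes the test, and a continuation $h$ that makes the difference matter. The modulus is non-increasing in $m$.

#### 2.1.2 Forecast-Based Learners

There are finitely many deterministic learners. By the minimax theorem, $R_n$ is therefore the supremum of the Bayes regret over finitely supported priors on the adversary's strategy $\sigma$. Given such a prior, define the *forecasts*
$$g_t=\mathbb E[f_t\mid\mathcal H_{t-1}],\qquad g_I=\frac1{|I|}\sum_{t\in I}g_t,\qquad G=g_{[n]} .$$
They belong to $\mathcal F$. As functions of the history they do not depend on the learner, whose query probabilities cancel in Bayes' rule.

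A *dyadic interval* is a set $\{(j-1)2^i+1,\dots,j2^i\}\subseteq[n]$. Let $\mathcal D_t$ be the family of those containing $t$, so that $1\le|\mathcal D_t|\le L$. Every interval of $[n]$ is a disjoint union of at most $2L$ dyadic intervals.

## 3 FORESEE: A Near-Minimax Strategy for Order-Robust Optimisation

We first show what one switch can force, then treat concave functions, and finally match the lower bound for every class. Two obstacles separate the modulus from a general upper bound.

The modulus supplies a good design for a stretch of rounds once the average task of that stretch is known. The learner, however, has to act before the stretch ends.

**Challenge I:** How can a learner use designs that depend on the future?

Unlike cumulative regret, $r_n$ is not a sum of losses of per-round decisions. Whether an error matters depends on all the other rounds, and many errors that are harmless one at a time could be harmful together.

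**Challenge II:** How can harmless errors be combined without paying for their number?

### 3.1 Single-Switch Baselines

**Theorem 1 (Lower bound).** For every $n\ge1$, $\;R_n^{(1)}\ge\frac14\,\omega(64n)-\frac1n$.

The same argument applies in the setting of Gabillon et al. (2020). There the domain has a hierarchical partition with $K\ge2$ children per cell, and $F\ge\max F-\nu\rho^j$ on the depth-$j$ cell of a maximiser. The near-optimality dimension is zero if the number of depth-$j$ cells that come within $3\nu\rho^j$ of $\max F$ is bounded in $j$. Their algorithms ROBUNI and VROOM are shown there to have regret $\widetilde{\mathcal O}(n^{-\beta})$, where $1/\beta=2+\log K/\log(1/\rho)$.

**Proposition 1.** For every learner with exact evaluations, there are $f_1,\dots,f_n$ bounded by $4\nu$ whose average has smoothness $(\nu,\rho)$ and near-optimality dimension zero, and for which $\mathbb E[r_n]\ge\frac{\nu\rho}4(768n)^{-\beta}$.

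Both proofs are in Appendix A.

### 3.2 Achievable Rates for Concave Functions

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^D$. Let $R_n^{\rm cav}$ be the minimax simple regret when each $f_t:\mathbb B\to[0,1]$ is concave and $1$-Lipschitz, and the learner observes $f_t(x_t)$ exactly.

**Theorem 2 (Concave functions).** For all $D\ge1$ and $n\ge2$,
$$2^{-13}\,n^{-\frac2{D+4}}\;\le\;R_n^{\rm cav}\;\le\;CD\left(\frac{\log n}n\right)^{\frac2{D+4}} .$$

| Criterion | Rate, up to logarithms and powers of $D$ |
|---|---|
| Simple regret, stochastic | $n^{-1/2}$ |
| Cumulative regret per round, non-stochastic | $n^{-1/2}$ |
| Simple regret, non-stochastic | $n^{-2/(D+4)}$ |

*Table 1: Lipschitz concave functions. The first two rates follow from Bubeck et al. (2017).*

Order-robustness thus has a polynomial price already for $D=1$. Moreover, the regret stays above an absolute constant for all $n\le2^{D+4}$.

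The proof is in Appendix B. It avoids both challenges, because for this class the whole of $F$ can be estimated at the optimal rate. That approach cannot be optimal in general. For instance, increasing functions are costly to estimate but need no queries to optimise.

### 3.3 Robust Optimisation over Any Class

Lemma 3 constructs, for each $g\in\mathcal F$, a design $p^\star(g)$ that is nearly optimal in Definition 1 for all $\alpha$ at once. FORESEE plays the posterior expectation of the designs that will, in hindsight, have been right for the current dyadic intervals.

> **Parameters:** $\mathcal F$, $n$, a prior on the adversary.
>
> **For** $t=1,\dots,n$, draw $a_t$ from a design $p_t$ satisfying
> $$p_t=\mathbb E\Big[\frac1{|\mathcal D_t|}\sum_{I\in\mathcal D_t}p^\star(g_I)\ \Big|\ \mathcal H_{t-1}\Big].\tag{1}$$
>
> **Output** $x(n)\in\arg\max_x\mathbb E[F(x)\mid\mathcal H_n]$.

*Figure 1: The FORESEE strategy.*

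Equation (1) is implicit, since future forecasts depend on the present query. It is solved by backward induction. Fix a history $\mathcal H_{t-1}$ and suppose the later designs have been defined. Conditioning the right-hand side also on $a_t=a$ gives a distribution on $\mathcal A$ for each $a$, that is, a Markov kernel. Any stationary distribution of this kernel solves (1).

**Theorem 3 (Upper bound).** For every finitely supported prior, the Bayes regret of FORESEE is at most $CL^{11}(\omega(n/L)+1/n)$. Consequently,
$$\tfrac14\,\omega(64n)-\tfrac1n\;\le\;R_n^{(1)}\;\le\;R_n\;\le\;CL^{11}\left(\omega(n/L)+\tfrac1n\right).$$
In particular, $R_n\le CL^{11}\big(R^{(1)}_{n'}+1/n'\big)$ whenever $n'=\lfloor n/(64L)\rfloor\ge1$.

**Sketch of proof.** The full proof is in Appendix C. We move from the forecast $G$ to the truth $F$ in small steps. At each step we condition on the maximisers at its two ends. This reveals only $\mathcal O(L)$ bits, so the conditioned forecasts stay close to the original ones under the designs actually played (Lemma 4).

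The posterior probability of the conditioning event doubles or halves only $\mathcal O(L)$ times. Between these times, (1) is almost as informative as the hindsight design. This splits the horizon into $\mathcal O(L^2)$ intervals whose forecast errors are harmless after rescaling (Lemma 5), which answers Challenge I.

These errors are random, and their average over all histories must be controlled. Lemma 6 shows that any number of harmless errors can be averaged at a polylogarithmic cost, provided they start from tasks with a common maximiser. The conditioning supplies that maximiser, which answers Challenge II.

## 4 Related Work

**Non-stochastic pure exploration.** Abbasi-Yadkori et al. (2018) treat finitely many arms. Xiong et al. (2024) and Maynard-Zhang et al. (2026) treat linear bandits. These works give gap-dependent error exponents, a finer criterion than ours for those classes. Two-phase lower bounds appear in the first and third of them, and Theorem 1 is a general form of that idea. Our main contribution is the converse, Theorem 3. Okoroafor et al. (2023) estimate the empirical distribution function of an adversarial sequence using adaptive threshold queries. Simchowitz et al. (2018) study adaptive sup-norm estimation of a fixed convex function. Lemma 2 uses the geometric construction of Dudley (1974) and Bronshtein and Ivanov (1975).

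**General complexity measures.** Definition 1 is modelled on the moduli of Donoho and Liu (1991) and the constrained decision-estimation coefficient of Foster et al. (2023). Coefficients of this kind govern stationary problems (Chen et al., 2024) and adversarial cumulative regret (Foster et al., 2022). Chen and Rakhlin (2025) allow changing environments, but their final loss depends on a constraint set fixed before play, whereas ours depends on the realised average.

**Techniques.** Combining minimax duality with an information argument follows Russo and Van Roy (2016) and Bubeck et al. (2015). Dyadic intervals and stationary distributions are standard devices in online learning (Daniely et al., 2015; Blum and Mansour, 2007). The sampling and halving in Lemma 6 were suggested by boosting and by Clarkson (1995).

## 5 Discussion and Future Work

Our upper bounds are information-theoretic. They rely on the minimax theorem and do not give an efficient algorithm. We have not optimised the power of $L$, but some dependence on $N$ is needed. For example, if each answer is a vector of $N$ bits whose means are the rewards, then $\omega(m)\le2/\sqrt m$, while the minimax regret is of order $\sqrt{\log N/n}$ for $n\ge\log N$.

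Theorem 3 constrains each task separately. A general theory for assumptions placed only on the average, as in Proposition 1, remains open, as does an instance-dependent version of the modulus.

## References

- Abbasi-Yadkori, Bartlett, Gabillon, Malek, Valko (2018). Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*.
- Blum, Mansour (2007). From external to internal regret. *JMLR*.
- Bronshtein, Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.*
- Bubeck, Dekel, Koren, Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Bubeck, Lee, Eldan (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- Chen, Foster, Han, Qian, Rakhlin, Xu (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- Chen, Rakhlin (2025). Decision making in changing environments. arXiv:2501.14928.
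- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.
- Daniely, Gonen, Shalev-Shwartz (2015). Strongly adaptive online learning. *ICML*.
- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- Foster, Golowich, Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
- Foster, Rakhlin, Sekhari, Sridharan (2022). On the complexity of adversarial decision making. arXiv:2206.13063.
- Gabillon, Tutunov, Valko, Bou Ammar (2020). Derivative-free & order-robust optimisation. *AISTATS*. arXiv:1910.04034.
- Maynard-Zhang, Xiong, Jamieson, Fazel (2026). On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346.
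- Okoroafor, Gupta, Kleinberg, Goh (2023). Non-stochastic CDF estimation using threshold queries. arXiv:2301.05682.
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Simchowitz, Jamieson, Suchow, Griffiths (2018). Adaptive sampling for convex regression. arXiv:1808.04523.
- Xiong, Camilleri, Fazel, Jain, Jamieson (2024). A/B testing and best-arm identification for linear bandits with robustness to non-stationarity. *AISTATS*.

## A Proofs for the single-switch adversary

**Proof of Theorem 1.** Fix a learner, $\alpha$ and $g$. Let $k=\lfloor\alpha n\rfloor$ and let $p$ be the design of Lemma 1 below. The lemma applies to every $f$ with $64\alpha n\,\mathsf d_p(g,f)\le1$ and every $h$. Replacing $\alpha$ by $k/n$ moves each average by at most $1/n$ in sup norm, and hence changes $\Delta$ by at most $4/n$. The learner's worst-case regret is thus at least $\frac14\Delta_\alpha(g,f)-\frac1n$. Take the supremum over $f$, bound it below by its infimum over $p$, and take the supremum over $\alpha$ and $g$. ∎

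**Exact evaluations.** The adversary can create noise by adding to each function an independent constant $\xi$ with density $b^{-1}\cos^2(\pi\xi/2b)$ on $[-b,b]$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/4b^2$. So two function values differing by $\theta$ give answers with
$$\mathrm{Hel}^2\le\pi^2\theta^2/(4b^2).\tag{2}$$
Additive constants do not affect gaps. A lower bound on average over the noise also holds for some fixed realisation of it.

**Proof of Proposition 1.** Let $u_z(x)=-\nu\rho^{\ell(x,z)}$, where $\ell(x,z)\le\infty$ is the largest depth at which $x$ and $z$ share a cell. This function has smoothness $(\nu,\rho)$, and it has at most $K^{\log3/\log(1/\rho)}$ near-optimal cells at each depth.

Take $k=\lfloor n/2\rfloor$, $g=0$ and $b=\nu$. Let $H$ be the least integer with $(K/\rho^2)^H\ge768n$. Some cell of depth $H$ has mass at most $K^{-H}$ under the design $p$ of Lemma 1. Pick $z,z'$ in different children of this cell, and set
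$$f=\tfrac nk(u_{z'}-u_z),\qquad h=\tfrac n{n-k}u_z .$$
The two averages are $u_z$ and $u_{z'}$, and $\Delta(u_z,u_{z'})\ge\nu\rho^H\ge\nu\rho(768n)^{-\beta}$. The function $f$ vanishes outside the cell, and $|f|\le3\nu\rho^H$. By (2), $k\,\mathsf d_p(g,f)\le12n(\rho^2/K)^H\le1/64$, so Lemma 1 applies. ∎

**Lemma 1.** Fix a learner, $k\le n$ and a task $g$. Let $p$ be the average law of the first $k$ queries when the first $k$ tasks equal $g$ (arbitrary if $k=0$). Consider two sequences that play $g$ and $f$ respectively for $k$ rounds and then $h$, with averages $u$ and $v$. If $k\,\mathsf d_p(g,f)\le1/64$, then $\mathbb E[r_n]\ge\Delta(u,v)/4$ on one of them. This also holds for infinite $\mathcal X$, $\mathcal A$ and $\mathcal Y$.

*Proof.* Let $e(a)=\mathrm{Hel}^2(Q_g(\cdot\mid a),Q_f(\cdot\mid a))$. Abort a run just before answering a query that would take the running sum of $e(a_t)$, $t\le k$, above $1/16$. On the first sequence this has probability at most $1/4$, by Markov's inequality.

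Let $P_1,P_2$ be the laws of the two possibly aborted transcripts. Their affinity $\int\sqrt{dP_1dP_2}$ is the expectation of $\prod(1-e(a_t)/2)$ when answers are drawn from the normalised geometric mean of the two answer laws. The product runs over the answered queries with $t\le k$, so it is at least $1-1/32$. Hence $\mathrm{Hel}^2(P_1,P_2)\le1/16$ and $\mathrm{TV}(P_1,P_2)\le1/4$.

After discarding the aborted transcripts, the two original runs share probability mass at least $1/2$. Their expected regrets therefore sum to at least $\Delta(u,v)/2$. ∎

## B Proofs of simple regret for concave functions

**Proof of Theorem 2, lower bound.** For $\varphi$ among the functions $g,f,h$ below, the adversary plays $\frac12+\frac18\varphi+\xi$ with $b=\frac14$. Each $\varphi$ is concave, $2$-Lipschitz and bounded by $2$, so this is admissible.

Let $k=\lfloor n/2\rfloor$, $g(x)=-|x|^2$ and $r=\frac14n^{-1/(D+4)}$. There are at least $(4r)^{-D}$ disjoint open balls of radius $r$ with centres in $\frac12\mathbb B$. One of them, centred at $z$, has mass at most $(4r)^D$ under the design $p$ of Lemma 1. With $e_1$ the first basis vector, put
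$$f(x)=g(x)-(r^2-|x-z|^2)_+,\qquad h(x)=\tfrac{2k}{n-k}\langle z+\tfrac r2e_1,x\rangle .$$
The function $f$ is the minimum of $g$ and an affine function. By (2),
$$k\,\mathsf d_p\le\tfrac n2(4r)^D\,\tfrac{\pi^2r^4}{16}<\tfrac1{64}.$$

Write $x=z+ry$. Up to an additive constant and the factor $kr^2/(8n)\ge r^2/24$, the two averages are
$$u=-|y|^2+y_1-\tfrac14,\qquad v=-\max(|y|^2,1)+y_1-\tfrac14 .$$
We have $\max u=0$, $\max v=-\frac14$ and $\max(u+v)=-\frac12$, the last two being attained at $y=e_1$. So $\Delta(u,v)=\frac14$, and Lemma 1 gives regret at least $r^2/384\ge2^{-13}n^{-2/(D+4)}$. ∎

**Proof of Theorem 2, upper bound.** Restrict queries and recommendations to a $1/n$-net of $\mathbb B$ of size $N\le(3n)^D$. Replace each observed value by a random bit with that mean. This is an instance of Section 2, so it suffices to treat a finitely supported prior.

Fix $r\in(0,1]$. Let $p_t$ be uniform on the set $S(g_t)$ of Lemma 2, rounded to the net. Bits with means differing by $\theta$ have $\mathrm{Hel}^2\ge\theta^2$. So every $f$ in the class satisfies
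$$\|f-g_t\|_\infty\le(2D+1)\Big(\tfrac{r^2}4+\tfrac2n+\sqrt{2(5/r)^D\,\mathsf d_{p_t}(g_t,f)}\Big).$$

Recommend a maximiser $\hat x$ of $G$ on the net, and let $x^\star$ maximise $F$ on the net. Put $J=(x^\star,\hat x)$ and $f_t^J=\mathbb E[f_t\mid\mathcal H_{t-1},J]$. Conditioning on $J$ gives
$$\mathbb E[r_n]-\tfrac1n\le\mathbb E\big[(F-G)(x^\star)-(F-G)(\hat x)\big]\le\frac2n\sum_t\mathbb E\|f_t^J-g_t\|_\infty .$$
Lemma 4, averaged over the at most $N^2$ values of $J$, gives $\sum_t\mathbb E\,\mathsf d_{p_t}(g_t,f_t^J)\le8\log N$. By Jensen's inequality,
$$\mathbb E[r_n]\le CD\Big(r^2+\tfrac1n+\sqrt{(5/r)^DD\log(3n)/n}\Big).$$
With $r=5(D\log(3n)/n)^{1/(D+4)}$ this is at most $CDr^2$. If this $r$ exceeds $1$, the same bound is trivial. Finally, $D^{2/(D+4)}\le2$. ∎

**Lemma 2.** Let $g$ be concave and $1$-Lipschitz on $\mathbb B$, and let $r\in(0,1]$. There is a set $S(g)\subset\mathbb B$ of at most $2(5/r)^D$ points such that every concave $1$-Lipschitz $f$ satisfies
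$$\|f-g\|_\infty\le(2D+1)\big(\max_{S(g)}|f-g|+r^2/4\big).$$

*Proof.* Let $T(z)$ maximise $g(x)-\frac12|x-z|^2$ over $\mathbb B$. By optimality,
$$\ell_z(x)=g(T(z))+\langle T(z)-z,\,x-T(z)\rangle$$
majorises $g$ on $\mathbb B$. Conversely, if $v$ is a supergradient of $g$ at $x$ relative to $\mathbb B$, then $T(x-v)=x$. Every point has a supergradient of norm at most $1$, so $T(2\mathbb B)=\mathbb B$.

Let $x=T(z)$ and $x'=T(z')$. The nonnegative numbers $(\ell_z-g)(x')$ and $(\ell_{z'}-g)(x)$ sum to $\langle(z'-z)-(x'-x),\,x'-x\rangle$. Hence
$$0\le(\ell_z-g)(T(z'))\le|z-z'|^2/4.\tag{3}$$

Let $Z$ be an $r$-net of $2\mathbb B$ of size at most $(5/r)^D$. For $z\in Z$, let $K_z$ be the closed convex hull of $T(z+r\mathbb B)$, and let $c_z$ be its centroid within its affine hull. Put $S(g)=\{T(z),c_z:z\in Z\}$ and $e=\max_{S(g)}|f-g|$.

*Bounding $g-f$.* Given $x_0$, let $\ell\ge f$ be affine, equal to $f$ at $x_0$, and of slope $v$ with $|v|\le1$. Let $x$ maximise $g-\ell$. Then $\ell_{x-v}=\ell+\max(g-\ell)$. Choose $z'\in Z$ within $r$ of $x-v$. By (3),
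$$(g-f)(x_0)\le\max(g-\ell)\le(g-\ell)(T(z'))+r^2/4\le e+r^2/4 .$$

*Bounding $f-g$.* Any $x\in\mathbb B$ lies in some $K_z$. By (3) and concavity, $\ell_z-r^2/4\le g\le\ell_z$ on $K_z$. The Minkowski–Radon inequality states that a convex body of dimension at most $D$ with centroid $c$ contains $c-(x-c)/D$ whenever it contains $x$. So $c_z=(x+Dx')/(D+1)$ for some $x'\in K_z$. Concavity of $f-\ell_z$ and the previous bound give
$$(f-\ell_z)(x)\le(D+1)(f-\ell_z)(c_z)-D(f-\ell_z)(x')\le(D+1)e+D(e+r^2/2).$$
Adding $(\ell_z-g)(x)\le r^2/4$ completes the proof. ∎

## C Proofs of simple regret for FORESEE

Fix a finitely supported prior. The outcomes $o=(\sigma,\mathcal H_n)$ form a finite probability space. Set
$$\varepsilon=4\omega(n/L)+\tfrac4n,\qquad\tau=\frac1{52L^2},\qquad\eta=2^{16}L^6\varepsilon .$$

**Proof of Theorem 3.** For $s\in[0,1]$, let $F_s=(1-s)G+sF$ and $s^+=s+\tau(1-s)$. Let $X_s$ be the first maximiser of $F_s$ in a fixed ordering of $\mathcal X$. We claim that for each $s<1$ there is a map $\phi_s:\mathcal X\to\mathcal X$ with
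$$\mathbb E\big[\operatorname{gap}_{F_s}(\phi_s(X_s))+\operatorname{gap}_{F_{s^+}}(\phi_s(X_s))\big]\le\eta.\tag{4}$$

*Step 1: writing one step as an average of harmless pairs.* Let $J=(X_s,X_{s^+})$. Call a value $j$ *frequent* if $\mathbb P(J=j)\ge2^{-L}$. The other values have total probability at most $1/n$.

Fix a frequent $j$, and write $\mathbb P_j,\mathbb E_j$ for conditioning on $J=j$. Let $f_t'=\mathbb E_j[f_t\mid\mathcal H_{t-1}]$, and let $f_I'$ be its average over $t\in I$. Let $\Pi$ be the random family of intervals given by Lemma 5, and put
$$c_I=|I|\,\mathsf d_{p^\star(g_I)}(g_I,f_I'),\qquad\bar c=\mathbb E_j\sum_{I\in\Pi}c_I .$$
By that lemma, $|\Pi|\le36L^2$ and $\bar c\le16L^2$.

Define a distribution $\mu_j$ on pairs of tasks $(u,v)$ as follows. Each outcome $o$ and each $I\in\Pi(o)$ contribute the pair
$$u=\frac{F_s+c_I\,\mathbb E_jF_s}{1+c_I},\qquad v=u+\gamma_I(f_I'-g_I),\qquad\text{where }\gamma_I=\frac{(1-s)|I|}{n(1+c_I)},$$
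with weight $\tau(1+c_I)\mathbb P_j(o)$. Each outcome also contributes the pair $u=v=F_s$ with weight $(1-\tau|\Pi|-\tau\bar c)\mathbb P_j(o)$. The weights are nonnegative and sum to one. Summing the contributions gives
$$\mathbb E_{\mu_j}u=\mathbb E_jF_s,\qquad\mathbb E_{\mu_j}[v-u]=\tau(1-s)\,\mathbb E_j\Big[\mathbf 1\{\Pi\ne\emptyset\}\frac1n\sum_t(f_t'-g_t)\Big].$$
Now $\mathbb E_jf_t'=\mathbb E_jf_t$ and $\mathbb P_j(\Pi=\emptyset)\le1/n$. So the rewards of $\mathbb E_{\mu_j}v$ are within $1/n$ of those of $\mathbb E_jF_{s^+}$.

Every pair is $\varepsilon$-harmless. Indeed, a pair of the first kind has the form
$$u=\gamma_Ig_I+(1-\gamma_I)h,\qquad v=\gamma_If_I'+(1-\gamma_I)h$$
for some $h\in\mathcal F$. Thus $\Delta_\alpha(u,v)\le\Delta_{\alpha\gamma_I}(g_I,f_I')$. This is at most $\varepsilon$ by Lemma 3, because
$$\alpha\gamma_In\,\mathsf d_{p^\star(g_I)}(g_I,f_I')\le\frac{c_I}{1+c_I}\le1.$$
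Moreover, the first coordinate of $j$ maximises every $u$.

*Step 2: proof of (4).* Fix $x\in\mathcal X$. Mix the $\mu_j$ over the frequent $j$ with first coordinate $x$, with weights proportional to $\mathbb P(J=j)$. (If there is no such $j$, choose $\phi_s(x)$ arbitrarily.) Replace $(u,v)$ by $(u,u)$ with probability $\frac12$ and apply Lemma 6. This gives a point $\phi_s(x)$ at which $\operatorname{gap}_u+\operatorname{gap}_v$ has mean at most $2^{15}L^6\varepsilon$ under the mixture.

On $\{J=j\}$ the maximisers $X_s$ and $X_{s^+}$ are constant, so $\mathbb E_j$ commutes with taking the gaps of $F_s$ and $F_{s^+}$. Gaps are also convex in the task. Hence, for every $y\in\mathcal X$,
$$\begin{aligned}\mathbb E_j\big[\operatorname{gap}_{F_s}(y)+\operatorname{gap}_{F_{s^+}}(y)\big]&=\operatorname{gap}_{\mathbb E_jF_s}(y)+\operatorname{gap}_{\mathbb E_jF_{s^+}}(y)\\&\le\mathbb E_{\mu_j}\big[\operatorname{gap}_u(y)+\operatorname{gap}_v(y)\big]+\tfrac2n .\end{aligned}$$
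Take $y=\phi_s(x)$ and average over $j$. The infrequent values add at most $2/n$, and $2^{15}L^6\varepsilon+4/n\le\eta$. This proves (4).

*Step 3: chaining.* The point $\hat x=\phi_0(X_0)$ is a function of $\mathcal H_n$. Let $\chi(s)=\mathbb E\operatorname{gap}_{F_s}(\hat x)$. The recommendation of FORESEE minimises the posterior regret, so $\mathbb E[r_n]\le\chi(1)$.

The function $\chi$ is nonnegative, convex and $2$-Lipschitz. By (4),
$$\chi(0)+\chi(\tau)\le\eta,\qquad\chi(s)+\chi(s^+)-2\chi\big(\tfrac{s+s^+}2\big)=\mathbb E\,\Delta(F_s,F_{s^+})\le\eta .$$
Let $s_i=1-(1-\tau/2)^i$ and $l_i=s_{i+1}-s_i$. Let $d_i$ be the slope of the chord of $\chi$ on $[s_i,s_{i+1}]$. The interval $[s_i,s_i^+]$ has midpoint $s_{i+1}$ and contains $s_{i+2}$. Convexity therefore gives $d_0\le\eta/\tau$ and $d_{i+1}\le d_i+\eta/l_i$. Since $l_i=\frac\tau2(1-\frac\tau2)^i$,
$$l_id_i\le\frac\eta2+\eta\sum_{k\ge1}(1-\tau/2)^k\le\frac{2\eta}\tau .$$
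For $i=2L/\tau$ we have $1-s_i\le e^{-L}\le1/n$. Therefore
$$\chi(1)\le\eta+\frac{4L\eta}{\tau^2}+\frac2n\le CL^{11}\varepsilon .$$

The bound on $R_n$ follows by Section 2.1.2. The remaining statements follow from Theorem 1 and $\omega(n/L)\le\omega(64n')$. ∎

**Lemma 3 (One design for all durations).** For each $g\in\mathcal F$ there is a design $p^\star(g)$ such that, for all $\alpha\in(0,1]$ and $f\in\mathcal F$,
$$\alpha n\,\mathsf d_{p^\star(g)}(g,f)\le1\quad\Longrightarrow\quad\Delta_\alpha(g,f)\le\varepsilon .$$

*Proof.* For $i=0,\dots,L-1$, let $p^{(i)}$ come within $1/n$ of the infimum in Definition 1, for the task $g$, the fraction $2^{-i}$ and $m=n/L$. Let $p^\star(g)$ be the average of these designs.

If $\alpha<2^{1-L}$, then $\Delta_\alpha\le2\alpha\le\varepsilon$. Otherwise take $\alpha'=2^{-i}\in(\alpha/2,\alpha]$. Since $\mathsf d_{p^{(i)}}\le L\,\mathsf d_{p^\star(g)}$, the hypothesis gives $\Delta_{\alpha'}(g,f)\le\varepsilon/4$.

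Fix $h\in\mathcal F$, and define
$$\psi(\theta)=\max\big[\alpha((1-\theta)g+\theta f)+(1-\alpha)h\big],\qquad\psi[a,b]=\psi(a)+\psi(b)-2\psi\big(\tfrac{a+b}2\big).$$
Along a subinterval of $[0,1]$ of length $\alpha'/\alpha$, a weight $\alpha'$ moves from $g$ to $f$ and the rest is a fixed element of $\mathcal F$. So $\psi[a,b]\le\varepsilon/4$ on such subintervals. By convexity the same holds on all shorter ones, including those of length $\frac12$. Finally,
$$\psi[0,1]=\psi[0,\tfrac12]+2\psi[\tfrac14,\tfrac34]+\psi[\tfrac12,1]\le\varepsilon.\qquad∎$$

In the next two lemmas, $\mathcal E$ is an event of probability $q>0$. We write $\mathbb P',\mathbb E'$ for conditioning on $\mathcal E$, and $f_t'=\mathbb E'[f_t\mid\mathcal H_{t-1}]$. On histories incompatible with $\mathcal E$, set $f_t'=g_t$.

**Lemma 4 (Information).** For any learner with designs $p_t$,
$$\sum_t\mathbb E'\,\mathsf d_{p_t}(g_t,f_t')\le4\log(1/q).$$

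*Proof.* Under $\mathbb P'$, let $S_t$ be the law of $(a_t,y_t)$ given $\mathcal H_{t-1}$, and let $S_t^\sigma$ be its law given $(\mathcal H_{t-1},\sigma)$. Under $\mathbb P$, the corresponding laws are $p_t\otimes Q_{g_t}$ and $p_t\otimes Q_{f_t}$.

We have $\mathrm{KL}(\mathbb P'\|\mathbb P)=\log(1/q)$. The chain rule, applied to $\mathcal H_n$ and to $(\sigma,\mathcal H_n)$, gives
$$\sum_t\mathbb E'\,\mathrm{KL}(S_t\,\|\,p_t\otimes Q_{g_t})\le\log\tfrac1q,\qquad\sum_t\mathbb E'\,\mathrm{KL}(S_t^\sigma\,\|\,p_t\otimes Q_{f_t})\le\log\tfrac1q .$$
In the second sum, average over $\sigma$ given $\mathcal H_{t-1}$. Joint convexity of KL yields
$$\sum_t\mathbb E'\,\mathrm{KL}(S_t\,\|\,p_t\otimes Q_{f_t'})\le\log\tfrac1q.$$
Now $\mathsf d_{p_t}(g_t,f_t')=\mathrm{Hel}^2(p_t\otimes Q_{g_t},\,p_t\otimes Q_{f_t'})$. The triangle inequality through $S_t$ and $\mathrm{Hel}^2\le\mathrm{KL}$ finish the proof. ∎

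**Lemma 5 (Hindsight designs).** Let the learner be FORESEE and let $q\ge2^{-L}$. There is a random family $\Pi$ of at most $36L^2$ dyadic intervals, which is either empty or a partition of $[n]$, such that $\mathbb P'(\Pi=\emptyset)\le2^{-L}$ and
$$\mathbb E'\sum_{I\in\Pi}|I|\,\mathsf d_{p^\star(g_I)}(g_I,f_I')\le16L^2 .$$

*Proof.* Let $Z_t=\mathbb P(\mathcal E\mid\mathcal H_t)$. For $\mathcal H_t$-measurable $Y$ we have $\mathbb E'Y=\mathbb E[Z_tY]/q$. In particular, $1/Z_t$ is a supermartingale under $\mathbb P'$.

Set $T_0=0$. Let $T_k$ be the first $t>T_{k-1}$ with $Z_t/Z_{T_{k-1}}\notin(\frac12,2)$, or $n$ if there is none. Let $\kappa$ be the number of nonempty epochs $(T_{k-1},T_k]$, and put $w_k=Z_{T_{k-1}}/Z_{T_k}$. Optional stopping gives
$$\mathbb E'\prod_{k\le n}\frac{1+w_k}2\le1.$$
We always have $\frac{1+w}2\ge\sqrt w$. For $w\notin(\frac12,2)$ we have $\frac{1+w}2\ge\sqrt{9w/8}\ge2^{1/12}\sqrt w$, and this applies to at least $\kappa-1$ of the factors. Also $\prod_kw_k=q/Z_n\ge2^{-L}$. Hence $\mathbb E'\,2^{(\kappa-1)/12}\le2^{L/2}$, and Markov's inequality gives $\mathbb P'(\kappa>18L)\le2^{-L}$.

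If $\kappa>18L$, let $\Pi=\emptyset$. Otherwise, form $\Pi$ by splitting each epoch into at most $2L$ dyadic intervals.

If $I\in\Pi$ has last round $e(I)$, then $Z_{e(I)-1}\le4Z_{t-1}$ for all $t\in I$. By joint convexity of $\mathsf d$, the quantity to be bounded is at most
$$\sum_t\sum_{I\in\mathcal D_t}\mathbb E'\Big[\mathbf 1\{Z_{e(I)-1}\le4Z_{t-1}\}\,\mathsf d_{p^\star(g_I)}(g_t,f_t')\Big].$$
Each integrand is $\mathcal H_{e(I)-1}$-measurable, so this is at most
$$\frac4q\sum_t\mathbb E\Big[Z_{t-1}\sum_{I\in\mathcal D_t}\mathsf d_{p^\star(g_I)}(g_t,f_t')\Big]\le4L\sum_t\mathbb E'\,\mathsf d_{p_t}(g_t,f_t').$$
For the last step we conditioned on $\mathcal H_{t-1}$, and used (1), $|\mathcal D_t|\le L$ and the linearity of $\mathsf d_p$ in $p$. Lemma 4 bounds the right-hand side by $16L^2$. ∎

**Lemma 6 (Averaging harmless pairs).** Let $(u_i,v_i)$ be finitely many $\varepsilon$-harmless pairs in $\mathcal F$, and suppose the $u_i$ have a common maximiser. Then, for every probability vector $\mu$,
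$$\min_x\sum_i\mu_i\operatorname{gap}_{v_i}(x)\le2^{14}L^6\varepsilon .$$

*Proof.* Let $A_i=\operatorname{gap}_{u_i}$ and $B_i=\operatorname{gap}_{v_i}$, which are vectors in $[0,1]^{\mathcal X}$. For a nonnegative vector $w$, write $A[w]=\sum_iw_iA_i$ and $B[w]=\sum_iw_iB_i$.

Let $W(\lambda)=\min_x\lambda(x)$. This function is concave, monotone and positively homogeneous. We know that $W(B_i)=0$ and $W(A[\mu])=0$, and we must bound $W(B[\mu])$. Set
$$M=2L,\qquad k=16L,\qquad\delta=\frac1{16L^3}.$$
Below, $\lambda$ denotes a nonnegative combination of the $A_i$ and $B_i$, and $|\lambda|$ is the sum of its coefficients.

*Step 1: an exchange inequality.* Let $s>0$ and $|\lambda|+s\le M$. Consider the concave function $\theta\mapsto W(\lambda+(1-\theta)sA_i+\theta sB_i)$ on $[0,1]$. Up to an affine term, it is minus the maximum reward of the corresponding combination of tasks. Normalising by $|\lambda|+s$ and using harmlessness, it exceeds its chord by at most $M\varepsilon/2$ at $\theta=\frac12$. By concavity it exceeds the chord by at most $M\varepsilon$ everywhere:
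$$W(\lambda+(1-\theta)sA_i+\theta sB_i)\le(1-\theta)W(\lambda+sA_i)+\theta W(\lambda+sB_i)+M\varepsilon.\tag{5}$$

Now let $|\lambda|+2s\le M$. Monotonicity, (5) with $2s$ and $\theta=\frac12$, and homogeneity give
$$W(\lambda+sB_i)\le W(\lambda+sA_i+sB_i)\le W(\tfrac\lambda2+sA_i)+W(\tfrac\lambda2+sB_i)+M\varepsilon .$$
Iterate this $L$ times, and use $W(2^{-L}\lambda+sB_i)\le2^{-L}M\le M\varepsilon$. We obtain
$$W(\lambda+sB_i)\le L\,W(\lambda+sA_i)+(L+1)M\varepsilon .$$
Insert this into (5) with $\theta=\delta$, and drop the term $(1-\delta)sA_i$ on the left:
$$W(\lambda+\delta sB_i)\le(1+\delta L)\,W(\lambda+sA_i)+2M\varepsilon.\tag{6}$$

*Step 2: halving.* We construct vectors $0=w^0\le w^1\le\dots\le w^L\le\mu$ such that $\mu-w^l$ has total mass $2^{-l}$. We track
$$\Phi_l=W\big((L-l)A[\mu]+\tfrac\delta2B[w^l]\big),$$
which starts at $\Phi_0=0$.

Given $w^l$ with $l<L$, put $r=\mu-w^l$ and $\lambda=(L-l-1)A[\mu]+\frac\delta2B[w^l]$. Draw $k$ indices independently from the probability vector $2^lr$. Let $\hat r$ give weight $2^{-l}/k$ to each draw. By concavity and monotonicity,
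$$\mathbb E\,W(\lambda+A[\hat r])\le W(\lambda+A[r])\le\Phi_l .$$

Let $m(x)$ be a median of $B_i(x)$ for $i\sim2^lr$. By Hoeffding's inequality and a union bound, with probability at least $1-Ne^{-k/8}\ge L/(L+1)$, every $x$ has at least $k/4$ draws with $B_i(x)\ge m(x)$. Since $W\ge0$, we can fix a sample with this property for which
$$W(\lambda+A[\hat r])\le(1+1/L)\Phi_l .$$
Apply (6) once for each draw, with $s=2^{-l}/k$. The coefficient sums involved never exceed $L+2\le M$. As $(1+\delta L)^k\le e^{1/L}$, we get
$$W(\lambda+\delta B[\hat r])\le e^{2/L}\big(\Phi_l+64L^2\varepsilon\big).$$

Let $x$ attain the minimum on the left. Choose $0\le r'\le r$ of mass $2^{-l-1}$, supported on $\{i:B_i(x)\le m(x)\}$. Then
$$B[r'](x)\le2^{-l-1}m(x)\le2B[\hat r](x).$$
Set $w^{l+1}=w^l+r'$. Evaluating at $x$ gives
$$\Phi_{l+1}\le\lambda(x)+\tfrac\delta2B[r'](x)\le e^{2/L}\big(\Phi_l+64L^2\varepsilon\big).$$

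*Step 3: conclusion.* The recursion yields $\Phi_L\le64e^2L^3\varepsilon$. Since $\mu-w^L$ has mass $2^{-L}\le\varepsilon$,
$$W(B[\mu])\le\tfrac2\delta\Phi_L+2^{-L}\le(2048e^2L^6+1)\,\varepsilon\le2^{14}L^6\varepsilon .\qquad∎$$
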